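# Lower bounds for every residual loss in label-contaminated regression at finite precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression with a fraction $\epsilon$ of adversarial labels, Thompson's sorted Huber loss has contamination error $O(\epsilon\log(1/\epsilon))$. We determine how much any other loss can gain. A loss here is any lower semicontinuous function of the residual vector. It need not be convex, separable, symmetric or monotone, and it may depend on $\epsilon$. We assume a standard Gaussian design, small $\epsilon$, and a sample size of at least $\epsilon^{-6}$ times the effective dimension, up to a logarithm. We also assume finite precision: either the parameter ranges over a finite set, which may be exponentially large, or the labels carry a round-off error, which may be exponentially small.

For conditionally centered subgaussian noise, every loss has worst-case error $\gtrsim\epsilon\log(1/\epsilon)$. For independent standard Gaussian noise, the best loss has error $(2\sqrt\pi+o(1))\,\epsilon\sqrt{\log(1/\epsilon)}$, and least absolute deviations attains this constant. In both models, estimators of another kind do better by a factor $\sqrt{\log(1/\epsilon)}$ on the unit ball. For arbitrary losses the lower bounds hold with probability at least $\frac12e^{-\epsilon^3n}$, which excludes any better subgaussian deviation bound. For losses that are nondecreasing along rays they hold with probability tending to one, and in high dimension such losses may also depend on the norms of the features.

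## 1 Introduction

A common way to protect least squares from corrupted labels is to change the loss. Dalalyan and Thompson [6] analysed the penalized Huber estimator under adversarial label contamination. Thompson [18] then introduced a non-separable, sorted version of Huber's loss. For subgaussian data he obtained the rate

$$
r(n,d_{\rm eff})+\sqrt{\log(1/\delta)/n}+\epsilon\log(1/\epsilon)\tag{1}
$$

at every failure probability $\delta\ge e^{-cn}$, where $r(n,d_{\rm eff})$ is the uncontaminated rate. Later sorted losses have the same last term [15, 19]. The classical lower bound is of order $\epsilon$ [3].

Since one change of loss improved the known rate, one may hope that another removes the remaining logarithm. We study this question with three requirements.

**(a) Arbitrary losses.** The sorted Huber loss already lies outside the classical theory of $M$-estimators. A useful lower bound should cover whichever function of the residuals is proposed next.

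**(b) Standard data.** The design should be Gaussian and uncorrupted, and the linear model should be well specified.

**(c) Matching bounds.** Some loss should attain the lower bound, and some other estimator should beat it. The obstruction is then due to loss minimization itself.

Section 2 sets up the problem and Section 3 compares our results with earlier work. Section 4 has the formal statements and Section 5 discusses their scope. All proofs are in the Supplemental Material.

## 2 Framework

### 2.1 Data

Let $(x_i,y_i^\circ)_{i\in[n]}$ be iid copies of $(x,y^\circ)$, where

$$
x\sim\mathcal N(0,I_p),\qquad y^\circ=\langle x,b^*\rangle+\xi .
$$

The matrix with rows $x_i^\top$ is $X$, and $\|\cdot\|$ is the Euclidean norm. Trace regression is the case $p=d_1d_2$. We normalize the noise level and write $\ell:=\log(1/\epsilon)$.

> **Assumption 1 (Noise).** One of the following holds.
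>
> **(G)** $\xi\sim\mathcal N(0,1)$ is independent of $x$.
>
> **(H)** Almost surely, $\mathbb E[\xi\mid x]=0$ and $\mathbb E[e^{\xi^2/4}\mid x]\le2$.

Model (G) is a special case of (H). Model (H) is more restrictive than that of [18], where the noise need only be marginally subgaussian and uncorrelated with $x$.

> **Assumption 2 (Contamination).** We observe $X$ and $y=y^\circ+\theta+d$, with $\|\theta\|_0\le\epsilon n$ and $\|d\|\le h$. A possibly randomized adversary chooses $\theta$ and $d$ after seeing the clean sample. The round-off level $h$ lies in $[0,n^{-1/2}]$.

The choice $h=0$ is the contamination model of [18].

### 2.2 Estimators

> **Definition 1 (Loss).** A *loss* is a lower semicontinuous function $\rho:\mathbb R^n\to\mathbb R$. It is *star-shaped* if $\rho(tr)\le\rho(r)$ for all $r\in\mathbb R^n$ and $t\in[0,1]$.

Every convex loss minimized at $0$ is star-shaped. This covers the Huber, sorted Huber, square-root and quantile losses. Tukey's biweight, least trimmed squares and least median of squares are also star-shaped.

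Let $\Theta\subset\mathbb R^p$ contain $0$, and let $\mathcal R:\Theta\to\mathbb R$ be any penalty minimized at $0$. We consider

$$
\hat b\in\operatorname*{argmin}_{b\in\Theta}\ \rho(y-Xb)+\mathcal R(b).\tag{2}
$$

The triple $(\rho,\mathcal R,\Theta)$ may depend on $n,p,\epsilon$ and $\delta$, but not on the sample.

> **Assumption 3 (Finite precision).** Any subset of $\{b\in\Theta:\|b\|\le1\}$ whose points are pairwise more than $h/(3n\sqrt{n+p})$ apart has at most $e^{\epsilon^6n}$ elements.

**Example (Exact labels).** Take $h=0$ and any $\Theta$ with at most $e^{\epsilon^6n}$ points in the unit ball. For fixed $p$ and $\epsilon$, this allows a grid whose mesh is exponentially small in $n$.

**Example (Continuous parameter).** Take $h>0$. Let $\Theta$ be $\mathbb R^p$, the $s$-sparse vectors, or the matrices of rank at most $r$. Put $d_{\rm eff}=p$, $s$ or $r(d_1+d_2)$ respectively. By standard covering bounds (see [1] for matrices), Assumption 3 holds if $d_{\rm eff}\log(np/h)\le c\,\epsilon^6n$ for an absolute constant $c>0$.

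## 3 Contributions and related work

### 3.1 The best rate of a loss

The table gives worst-case errors for small $\epsilon$, fixed $p$, large $n$ and $\delta=e^{-2\epsilon^3n}$, with $\Theta=\mathbb R^p$ and $h=1/n$.

| Noise | Best estimator of the form (2) | Another estimator, for $\lVert b^*\rVert\le1$ |
|---|---|---|
| (G) | $(2\sqrt\pi+o(1))\,\epsilon\sqrt\ell$ | $\lesssim\epsilon$ |
| (H) | $\asymp\epsilon\ell$ | $\lesssim\epsilon\sqrt\ell$ |

Our main results are the two lower bounds in the middle column. Under (H), no loss improves the order of the last term of (1), even if it is tuned to $\epsilon$. Under (G), the sorted Huber loss still has error of order $\epsilon\ell$ (Proposition 2, for $p=1$). Changing the loss then gains a factor of order $\sqrt\ell$ and no more.

The upper bounds use familiar ideas. The order $\epsilon\sqrt\ell$ is known for Huber-type methods under independent noise [17]. The estimators in the last column use the signs of projections of the features, as regression depth does [9].

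Earlier minimax lower bounds do not give the middle column. Under (G) the minimax contamination error is of order $\epsilon$; see [7, Section 5.1] for the lower bound with clean features. Minsker, Ndaoud and Wang [15] prove a lower bound $\epsilon\sqrt\ell$ for subgaussian noise when the design has a column of signs. For conditionally centered subgaussian noise, with features also corrupted, Li and Neykov [12] leave a gap between $\epsilon$ and $\epsilon\ell$.

It matters that our adversary chooses *which* labels to corrupt. If the positions are independent of the features, least absolute deviations has error $O(\epsilon)$ under (G) [7, Theorem 4.1]. See also [5].

### 3.2 Lower bounds for classes of estimators

The closest predecessor is the minimax-bias theory of Martin, Yohai and Zamar [13] and Yohai and Zamar [20]. The latter treats residual admissible estimators, which are defined by a monotonicity requirement on the distribution of the absolute residuals. That theory is asymptotic, and its adversary may corrupt the features.

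With clean features, Chen, Koehler, Moitra and Yau [4] prove a lower bound for convex separable losses under a specially constructed design. Lower bounds over classes of penalties appear in [2, 21].

Our bounds hold at finite $n$ under a Gaussian design, and assume no structure on the loss. We know of no earlier bound of this kind.

### 3.3 Comments on the proofs

An arbitrary loss has no score function or population limit, so we work with one of its sublevel sets. We choose a set of Gaussian measure about $e^{-\epsilon^3n}$. The adversary then has two tasks.

The first is to move the label vector into this set. A sequential coupling in the style of Marton [14] does so with $O(\epsilon^{3/2}n)$ corruptions, which is a negligible part of the budget.

The second is to cancel the conditional mean of the features given the label. This is cheapest at observations with large features, and its cost determines the rate and the constant. Matching moments by changing a distribution in its tails is an idea from statistical query lower bounds [8].

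After the cancellation, subtracting $Xb$ from the labels is almost the same as adding independent Gaussian noise. By hypercontractivity [16], such noise moves a point out of *any* set of small Gaussian measure with high probability. So no $b$ near $b^*$ has a smaller loss than $0$.

## 4 Formal results

Given $\eta\in(0,1)$, define the event

$$
\mathcal E_\eta:=\Big\{\rho(y-Xb)\ge\rho(y)\ \text{ for all } b\in\Theta \text{ with }\|b-b^*\|\le(1-\eta)\|b^*\|\Big\}.
$$

On $\mathcal E_\eta$, if (2) has a solution, then it has one with $\|\hat b-b^*\|>(1-\eta)\|b^*\|$. If $0$ is the only minimizer of $\mathcal R$, every solution satisfies this inequality.

### 4.1 Lower bounds

**Theorem 1 (Gaussian noise).** *For each $\eta\in(0,1)$ there is $\epsilon_0>0$ such that the following holds. Let $\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-6}$. Grant (G) and Assumptions 2–3, and let $b^*$ be any vector of norm*

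$$
\beta:=(1-\eta)\,2\sqrt\pi\,\epsilon\sqrt{\log(1/\epsilon)} .
$$

*For every loss $\rho$ there is an adversary such that $\mathbb P(\mathcal E_\eta)\ge\frac12e^{-\epsilon^3n}$. If $\rho$ is star-shaped, there is one such that $\mathbb P(\mathcal E_\eta)\ge1-e^{-\epsilon^6n}$.*

**Theorem 2 (Heterogeneous noise).** *There is an absolute constant $\epsilon_0>0$ such that the following holds. Let $\epsilon\le\epsilon_0$, $n\ge\epsilon^{-6}$ and $\eta=1/2$. Grant Assumptions 2–3, and let $b^*$ be any vector of norm*

$$
\beta:=\tfrac14\,\epsilon\log(1/\epsilon).
$$

*For every loss $\rho$ there are a noise law satisfying (H) and an adversary such that $\mathbb P(\mathcal E_\eta)\ge\frac12e^{-\epsilon^3n}$. If $\rho$ is star-shaped, they can be chosen so that $\mathbb P(\mathcal E_\eta)\ge1-e^{-\epsilon^6n}$.*

The direction of $b^*$ is free, so it may be $1$-sparse or have rank one.

**Remark 1 (Subgaussian rates).** At $\delta=e^{-2\epsilon^3n}$, the term $\sqrt{\log(1/\delta)/n}$ is $O(\epsilon^{3/2})$. Suppose that Assumption 3 holds and $r(n,d_{\rm eff})\le\epsilon$. Then the probability $\frac12e^{-\epsilon^3n}$ already excludes, under (H), any bound of the form (1) for all solutions of (2) with a last term $o(\epsilon\log(1/\epsilon))$.

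**Remark 2 (Convex losses).** If $p=1$ and $\rho$ is convex, both theorems hold with $\Theta=\mathbb R$ and $h=0$. Apply them to the set $\{0,\eta b^*\}$. Convexity extends the inequality in $\mathcal E_\eta$ from $\eta b^*$ to every $tb^*$ with $t\ge\eta$.

A classical remedy is to weight each residual by a function of $\|x_i\|$. In high dimension this does not help.

**Theorem 3 (Losses that use the feature norms).** *Let $\bar\rho:\mathbb R^n\times\mathbb R_+^n\to\mathbb R$ be lower semicontinuous, and star-shaped in its first argument. Use the random loss $\rho=\bar\rho(\cdot\,,(\|x_i\|)_{i\in[n]})$. Take the setting of Theorem 1 or 2, but with $\|b^*\|=\beta/\sqrt{1+2\epsilon^7}$, and assume $p\ge\epsilon^{-15}\log n$. Then there is an adversary, and in the second setting a noise law satisfying (H), such that*

$$
\mathbb P(\mathcal E_\eta)\ge1-e^{-\epsilon^6n}-1/n .
$$

### 4.2 Upper bounds and comparisons

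Put $r_n:=\sqrt{(p+\log(4/\delta))/n}$ for $\delta\in(0,1)$.

**Theorem 4 (Losses that attain the bounds).** *Grant Assumption 2, and take $\Theta=\mathbb R^p$ and $\mathcal R=0$. For each $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ such that, if $\epsilon\le c_\eta$ and $\sqrt\ell\,r_n\le c_\eta$, each statement below holds with probability at least $1-\delta$.*

*(i) Under (G), with $\rho=\|\cdot\|_1$, every solution of (2) satisfies*

$$
\|\hat b-b^*\|\le(1+\eta)\,2\sqrt\pi\,\epsilon\sqrt\ell+C_\eta r_n .
$$

*(ii) Under (H), with Huber's loss at threshold $6\sqrt\ell$, every solution satisfies $\|\hat b-b^*\|\lesssim\epsilon\ell+\sqrt\ell\,r_n$.*

**Proposition 1 (Other estimators).** *Grant Assumption 2. Let $\|b^*\|\le1$ and let $\epsilon$ be smaller than an absolute constant. With probability at least $1-\delta$, some estimator has error $\lesssim\epsilon+r_n$ under (G), and some estimator has error $\lesssim\epsilon\sqrt\ell+r_n$ under (H).*

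The sorted Huber estimator of [18] uses the loss $r\mapsto\rho_\omega(r/\sqrt n)$, where

$$
\rho_\omega(a)=\min_{z\in\mathbb R^n}\ \tfrac12\|a-z\|^2+\tau\sum_{i}\omega_iz_i^\sharp,\qquad \omega_i=\sqrt{\log(An/i)} .
$$

Here $z_1^\sharp\ge\dots\ge z_n^\sharp$ are the sorted absolute coordinates of $z$.

**Proposition 2 (Sorted Huber under Gaussian noise).** *Grant (G), with $p=1$, $b^*=0$, $h=0$ and $\Theta=\mathbb R$. Fix $A\ge2$, $\tau_0>0$ and a sufficiently small $\epsilon$. Take $\tau=\tau_0/\sqrt n$ and $\mathcal R(b)=\lambda_n|b|$ with $0\le\lambda_n\to0$. Some adversary makes the sorted Huber estimator satisfy $\hat b\ge\tau_0\,\epsilon\log(1/\epsilon)$ with probability tending to one.*

## 5 Discussion

For a known $\epsilon$, separable convex losses are already as good as arbitrary ones: to first order under (G), and up to a constant under (H). The sorted loss reaches the best order under (H) without knowing $\epsilon$. To go further, an estimator must use the design in some way other than through the residuals, as those of Proposition 1 do.

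The lower bounds have three limits. First, they concern global minimizers of a loss fixed in advance. They do not cover a loss built from a pilot fit, or a local minimum selected by an algorithm. Second, they use Assumption 3, which excludes unconstrained minimization over $\mathbb R^p$ when $p>n$. We have not optimized the exponent $6$, and we do not know whether finite precision is needed for general losses. Third, we do not determine the sharp constant under (H).

## References

1. E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory*, 2011.
2. M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.
3. M. Chen, C. Gao and Z. Ren. A general decision theory for Huber's $\epsilon$-contamination model. *Electron. J. Stat.*, 2016.
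4. S. Chen, F. Koehler, A. Moitra and M. Yau. Online and distribution-free robustness: regression and contextual bandits with Huber contamination. arXiv:2010.04157.
5. G. Chinot. ERM and RERM are optimal estimators for regression problems when malicious outliers corrupt the labels. arXiv:1910.10923.
6. A. Dalalyan and P. Thompson. Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's $M$-estimator. *NeurIPS*, 2019.
7. I. Diakonikolas, C. Gao, D. Kane, A. Pensia and D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
8. I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
9. C. Gao. Robust regression via multivariate regression depth. *Bernoulli*, 2020.
10. M. Kneser. Über den Rand von Parallelkörpern. *Math. Nachr.*, 1951.
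11. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
12. Y. Li and M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.
13. R. Martin, V. Yohai and R. Zamar. Min-max bias robust regression. *Ann. Statist.*, 1989.
14. K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.
15. S. Minsker, M. Ndaoud and L. Wang. Robust and tuning-free sparse linear regression via square-root Slope. arXiv:2210.16808.
16. E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
17. A. Pensia, V. Jog and P.-L. Loh. Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv:2009.12976.
18. P. Thompson. Outlier-robust sparse/low-rank least-squares regression and robust matrix completion. arXiv:2012.06750.
19. P. Thompson. Outlier-robust additive matrix decomposition. arXiv:2310.19136.
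20. V. Yohai and R. Zamar. A minimax-bias property of the least $\alpha$-quantile estimates. *Ann. Statist.*, 1993.
21. Y. Zhang, M. Wainwright and M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable $M$-estimators. *Electron. J. Stat.*, 2017.

# Supplemental Material

## 6 Basic notation

Let $\gamma_v=\mathcal N(0,v)$, with density $\phi_v$, and put $\phi=\phi_1$ and $\Gamma_v=\gamma_v^{\otimes n}$. We write $\mu(f)=\int f\,d\mu$. For finite signed measures, $\mathrm{TV}$ is half the variation norm of the difference.

Sections 7 and 8 treat the settings of Theorems 1 and 2 together, and call them settings (G) and (H). We put

$$
\kappa=\eta/2,\qquad c=\sqrt{1-\kappa},\qquad u=\epsilon^3n,\qquad\zeta=\epsilon^{15/4},\qquad I=[1,1+8\beta^2],
$$

and write $\mathbf e=b^*/\|b^*\|$ and $\bar x=\langle x,\mathbf e\rangle$. In those sections, inequalities are asserted for $\epsilon\le\epsilon_0(\eta)$ and $n\ge\epsilon^{-6}$, and $o(\cdot)$ refers to $\epsilon\to0$ with $\eta$ fixed. Note that $\beta=\epsilon^{1-o(1)}$ and $\beta/\epsilon\to\infty$.

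## 7 Proofs of Theorems 1 and 2

### 7.1 Sublevel sets

For $S\subset\mathbb R^n$, let $S^h$ be its open $h$-neighbourhood. The first lemma adapts Kneser's argument for parallel sets [10]. It is needed only when $h>0$.

**Lemma 1.** *For $0<h\le1$ and $v\in[1,2]$,*

$$
\Gamma_v(S^{(1+2/n)h})\le e^3\,\Gamma_v(S^h)+e^{-n/2}.
$$

*Proof.* By passing to a countable dense subset and using monotone convergence, we may assume that $S$ is finite. On the Voronoi cell of $s\in S$, consider the map $r\mapsto s+(r-s)/(1+2/n)$. Each cell is convex and is mapped into itself, so the resulting map is injective outside a null set. Its Jacobian is at least $e^{-2}$.

The map sends $S^{(1+2/n)h}$ into $S^h$, moving each point by at most $2/n$. On $\{\|r\|\le3\sqrt n\}$, such a move changes the density of $\Gamma_v$ by a factor of at most $e$. The complement of this ball has measure at most $e^{-n/2}$. ∎

Define $\rho_h(r):=\min_{\|d\|\le h}\rho(r+d)$. This function is real-valued and lower semicontinuous.

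**Lemma 2 (Choice of a level).** *There are $v\in I$ and Borel sets $\mathcal A,\mathcal B\subset\mathbb R^n$ such that:*

*(i) $\Gamma_v(\mathcal A)\ge e^{-u}$;*

*(ii) $\Gamma_{v'}(\mathcal B)\le e^{4-u}$ for all $v'\in I$;*

*(iii) if $r\in\mathcal A$, $r'\notin\mathcal B$ and $\|d\|\le(1+1/n)h$, then $\rho(r'+d)\ge\rho_h(r)$.*

*If $\rho$ is star-shaped, one can take $v=1$.*

*Proof.* Let $I_a=\{v\in I:\Gamma_v(\rho_h\le a)\ge e^{-u}\}$. These sets are compact, because $v\mapsto\Gamma_v$ is continuous in total variation. They increase with $a$, are nonempty for large $a$, and have empty intersection. Hence $a_*=\inf\{a:I_a\ne\emptyset\}$ is finite, and $I_{a_*}=\bigcap_{a>a_*}I_a$ is nonempty.

Take $v\in I_{a_*}$ and $\mathcal A=\{\rho_h\le a_*\}$. This gives (i). The definition of $a_*$ also gives $\Gamma_{v'}(\rho_h<a_*)\le e^{-u}$ for all $v'\in I$.

Let $S=\{\rho<a_*\}$. Take $\mathcal B=S$ if $h=0$, and $\mathcal B=S^{(1+2/n)h}$ otherwise. In the second case $S^h\subset\{\rho_h<a_*\}$, so Lemma 1 gives (ii). In (iii) we have $r'+d\notin S$, so $\rho(r'+d)\ge a_*\ge\rho_h(r)$.

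If $\rho$ is star-shaped, so is $\rho_h$. Then $\Gamma_1(\mathcal A)\ge\Gamma_v(\mathcal A)$. ∎

### 7.2 Escape from small sets

We use Nelson's inequality [16] in the following form. Let $(U_i,V_i)_{i\in[n]}$ be iid centered Gaussian pairs with correlation $\varrho$. If $1<q\le m$ and $\varrho^2(m-1)\le q-1$, then

$$
\|\mathbb E[f(V)\mid U]\|_{L^m}\le\|f(V)\|_{L^q}.
$$

**Lemma 3 (Escape).** *Let $0<v_1\le(1-\epsilon^2)v_2$ with $v_2\in I$. Let $Y\in\mathbb R^n$ be random. Suppose that, given $Y_1,\dots,Y_{i-1}$, each $Y_i$ has a density with respect to $\gamma_{v_1}$ with values in $[1-\zeta,1+\zeta]$. Let $\mathcal D$ be an event with $\mathbb P(\mathcal D)\ge e^{-u}$, and let $W\sim\Gamma_{v_2-v_1}$ be independent of $(Y,\mathbf 1_{\mathcal D})$. Then*

$$
\mathbb P(Y+W\in\mathcal B\mid\mathcal D)\le e^{-\epsilon^5n/10}.
$$

*Proof.* Put $\alpha=\epsilon^2$, $k=1+\alpha/4$, $k'=k/(k-1)\le5/\alpha$ and $q=2-\alpha/2$. Let $F(r)=\mathbb P(r+W\in\mathcal B)$. Norms below are taken with respect to $\Gamma_{v_1}$.

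We have $(1-\alpha)(2k-1)\le q-1$ and $1/q\ge\frac12+\frac\alpha8$. Nelson's inequality with $\varrho^2=v_1/v_2$ therefore gives

$$
\|F\|_{2k}\le\Gamma_{v_2}(\mathcal B)^{1/q}\le\exp\big(4-u/2-\alpha u/8\big).
$$

Write the density of $Y$ with respect to $\Gamma_{v_1}$ as the product $f=\prod_if_i$ of its conditional densities. By Hoeffding's lemma,

$$
\int f_i^{k'}d\gamma_{v_1}\le\int e^{k'(f_i-1)}d\gamma_{v_1}\le e^{k'^2\zeta^2/2}.
$$

Integrating from the last coordinate to the first gives $\|f\|_{k'}\le e^{nk'\zeta^2/2}$. By the Cauchy–Schwarz and Hölder inequalities,

$$
\begin{aligned}
\mathbb P(Y+W\in\mathcal B\mid\mathcal D)&=\frac{\mathbb E[\mathbf 1_{\mathcal D}F(Y)]}{\mathbb P(\mathcal D)}
\le e^{u/2}\,\|f\|_{k'}^{1/2}\,\|F\|_{2k}\\
&\le\exp\Big(4-\frac{\alpha u}8+\frac{5n\zeta^2}{4\alpha}\Big).
\end{aligned}
$$

The claim follows from $\alpha u=\epsilon^5n\ge1/\epsilon$ and $n\zeta^2/\alpha=\epsilon^{11/2}n$. ∎

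### 7.3 Masking laws

Fix a smooth even function $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Define a level $T$ and an odd function $\chi$ as follows.

- In setting (G), $T=\sqrt{2(1-\kappa)\ell}$ and $\chi(y)=y\,\vartheta(y/\ell)$. Then $\gamma_1(|\chi|)\le\sqrt{2/\pi}$.
- In setting (H), $T=\sqrt\ell/2$ and $\chi(y)=m'\operatorname{sign}(y)\,\vartheta(|y|-T-1)$, where $m'$ is chosen so that $\int y\chi(y)\,\gamma_1(dy)=1$. Then $\gamma_1(|\chi|)\le1/T$ and $m'\le1/\phi(T+\frac32)=\epsilon^{-1/8-o(1)}$.

In both settings $\chi$ is smooth and supported in $[-\ell,\ell]$. Next, let

$$
g(z):=\frac\beta c\Big(z\,\mathbf 1_{\{|z|\le\ell\}}-m\operatorname{sign}(z)\,\mathbf 1_{\{T\le|z|\le\ell\}}\Big),
$$

where $m$ is chosen so that $\int zg(z)\,\gamma_1(dz)=0$. This choice gives $m\,\gamma_1(T\le|z|\le\ell)\le1/T$ and $m\lesssim e^{T^2/2}$. Since $g$ is odd, we obtain

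$$
\int z^jg\,d\gamma_1=0\quad(j=0,1,2),\qquad
\int\Big|g(z)-\frac{\beta z}c\Big|\,d\gamma_1\le\frac\beta{cT}+o(\epsilon).\tag{3}
$$

The product $\|g\|_\infty\|\chi\|_\infty$ is at most $\epsilon^{\kappa-o(1)}$ in setting (G) and at most $\epsilon^{3/4-o(1)}$ in setting (H). In particular it is at most $1/4$.

For a probability measure $\mu$ on $\mathbb R$, we center $\chi$ while keeping its support bounded. Put $\vartheta_\ell(y)=\vartheta(y/(2\ell))$ and

$$
\chi_\mu:=\chi-a_\mu\vartheta_\ell,\qquad a_\mu:=\mu(\chi)/\mu(\vartheta_\ell),
$$

with $0/0=0$. Then $\mu(\chi_\mu)=0$, $|a_\mu|\le\|\chi\|_\infty$ and $\chi_{\gamma_1}=\chi$. The function $\chi_\mu$ is supported in $[-2\ell,2\ell]$. It and its first three derivatives are bounded by $\epsilon^{-1/7}$.

> **Definition 2 (Masking law).** Draw $(z,y)$ from $(1+g(z)\chi_\mu(y))\,\gamma_1(dz)\,\mu(dy)$. Independently draw $w\sim\mathcal N(0,I_p-c^2\mathbf e\mathbf e^\top)$. Set $x=cz\,\mathbf e+w$. The law of $(x,y)$ is $Q_\mu$.

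The marginals of $Q_\mu$ are $\mathcal N(0,I_p)$ and $\mu$. Put $\bar g(\bar x):=\mathbb E[g(z)\mid\bar x]$. The conditional law of $y$ given $x$ is then $(1+\bar g(\bar x)\chi_\mu(y))\,\mu(dy)$.

We now specify the clean law $P$ of $(x,y^\circ)$. In setting (G) it is the Gaussian model. In setting (H), the conditional density of $y^\circ$ given $x$ is

$$
(1+\beta\bar x\,\chi(y))\,\phi(y)\quad\text{if }|\bar x|\le\ell,\qquad\qquad\phi(y-\beta\bar x)\quad\text{otherwise}.
$$

This is a density, since $\chi$ is odd and $\beta\ell\|\chi\|_\infty=o(1)$. Its mean is $\beta\bar x=\langle x,b^*\rangle$. Moreover $\mathbb E[e^{\xi^2/4}\mid x]\le\sqrt2+o(1)$ uniformly in $x$, so (H) holds.

**Lemma 4 (Cost of masking).** *For every $\mu$ and every $v\in I$,*

$$
\mathrm{TV}(P,Q_\mu)\le(1-\eta/3)\,\epsilon+2\,\mathrm{TV}(\mu,\gamma_v).
$$

*Proof.* Let $\bar P$ be the signed measure with density $1+\beta\bar x\chi(y)$ with respect to $\mathcal N(0,I_p)\otimes\gamma_1$. We claim that $\mathrm{TV}(P,\bar P)=o(\epsilon)$. In setting (H), the two measures agree on $\{|\bar x|\le\ell\}$, and each has variation $o(\epsilon)$ on the complement. In setting (G), use $\int|y-\chi|\,d\gamma_1=o(\epsilon)$ and the Taylor bound

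$$
\int|\phi(y-t)-(1+ty)\phi(y)|\,dy\le\tfrac12t^2\|\phi''\|_{L^1}.
$$

Since $\mathbb E[z\mid\bar x]=c\bar x$, Jensen's inequality and (3) give

$$
\mathrm{TV}(\bar P,Q_{\gamma_1})=\tfrac12\,\gamma_1(|\chi|)\ \mathbb E|\bar g(\bar x)-\beta\bar x|\le\frac{\beta\,\gamma_1(|\chi|)}{2cT}+o(\epsilon).
$$

In setting (G) the fraction is at most $\beta/(2(1-\kappa)\sqrt{\pi\ell})=\epsilon(1-\eta)/(1-\kappa)$. In setting (H) it is at most $\beta/(2cT^2)=\epsilon/\sqrt3$. Both bounds are at most $(1-\eta/2)\epsilon$.

Finally, given $x$, the difference $Q_\mu-Q_{\gamma_1}$ equals $(1+\bar g\chi)(\mu-\gamma_1)-\bar g\,a_\mu\vartheta_\ell\,\mu$. We have $|\bar g\chi|\le1/4$ and $a_\mu\,\mu(\vartheta_\ell)=(\mu-\gamma_1)(\chi)$. Hence

$$
\mathrm{TV}(Q_\mu,Q_{\gamma_1})\le2\,\mathrm{TV}(\mu,\gamma_1)\le2\,\mathrm{TV}(\mu,\gamma_v)+O(\beta^2).
$$

Adding the three bounds proves the lemma. ∎

**Lemma 5 (Masked residuals are nearly Gaussian).** *Let $v\in I$, $|t|\le2\beta$, and let $\mu$ be arbitrary. Suppose $(z,y)$ has law $(1+g(z)\chi_\mu(y))\,\gamma_1(dz)\,\gamma_v(dy)$. Then the density of $y-tz$ with respect to $\gamma_{v+t^2}$ takes values in $[1-\zeta,1+\zeta]$.*

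*Proof.* Put $H=\chi_\mu\phi_v$. The Lebesgue density of $y-tz$ at $r$ is

$$
\phi_{v+t^2}(r)+\int g(z)H(r+tz)\,\gamma_1(dz).
$$

Expand $H$ to second order at $r$. By (3), the polynomial part integrates to zero. Since $g$ is supported in $[-\ell,\ell]$ and $\gamma_1(|g|)\lesssim\beta$, the integral is bounded in absolute value by a constant times

$$
\beta\,(\beta\ell)^3\sup_{|y-r|\le2\beta\ell}|H'''(y)|.
$$

We have $|H'''(y)|\lesssim\ell^3\epsilon^{-1/7}\phi_v(y)\mathbf 1_{\{|y|\le2\ell\}}$. If $|y|\le2\ell$ and $|y-r|\le2\beta\ell$, then $\phi_v(y)\le2\phi_{v+t^2}(r)$. The relative error is therefore $O(\beta^4\ell^6\epsilon^{-1/7})=\epsilon^{27/7-o(1)}$, which is at most $\zeta$. ∎

### 7.4 Proof of Theorems 1 and 2

Take $v,\mathcal A,\mathcal B$ from Lemma 2. Let $\mathcal K=\{b\in\Theta:\|b-b^*\|\le(1-\eta)\beta\}$. Every $b\in\mathcal K$ satisfies $\eta\beta\le\|b\|\le2\beta$. By Assumption 3, there is $\mathcal K_0\subset\mathcal K$ with $|\mathcal K_0|\le e^{\epsilon^6n}$ such that each point of $\mathcal K$ is within $h/(3n\sqrt{n+p})$ of $\mathcal K_0$.

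We will construct from the clean sample a vector $\tilde y$, and bound from below the probability that

$$
\tilde y\in\mathcal A,\qquad \tilde y-Xb\notin\mathcal B\ \ \text{for all }b\in\mathcal K_0,\qquad\|\tilde y-y^\circ\|_0\le\epsilon n.\tag{4}
$$

If the last condition fails, the adversary returns $y^\circ$. Otherwise it returns $y=\tilde y+d$, where $\|d\|\le h$ is chosen measurably so that $\rho(y)=\rho_h(\tilde y)$.

With probability at least $1-e^{-n/2}$ we have $\|X\|_{\rm op}\le3\sqrt{n+p}$. Then, for each $b\in\mathcal K$, the vector $y-Xb$ is within $(1+1/n)h$ of $\tilde y-Xb_0$ for some $b_0\in\mathcal K_0$. Lemma 2(iii) therefore gives

$$
\mathbb P(\mathcal E_\eta)\ge\mathbb P\big((4)\text{ holds}\big)-e^{-n/2}.\tag{5}
$$

We distinguish two cases, so that the variance of the residuals stays in $I$. Star-shaped losses fall under the first.

**Case 1: $v\le1+4\beta^2$.** Let the clean law be $P$. Write $\mu_i=\mu_i(\cdot\mid\tilde y_1,\dots,\tilde y_{i-1})$ for the conditional law of the $i$th coordinate under $\Gamma_v(\cdot\mid\mathcal A)$. On histories where it is not defined, set $\mu_i=\gamma_v$.

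*The adversary.* For $i=1,\dots,n$, it draws $\tilde y_i$ given $(x_i,y_i^\circ)$ from a maximal coupling of $P(\cdot\mid x_i)$ and $Q_{\mu_i}(\cdot\mid x_i)$. The laws $P$ and $Q_{\mu_i}$ have the same $x$-marginal. So, given the first $i-1$ steps, $(x_i,\tilde y_i)$ has law $Q_{\mu_i}$, and $\tilde y_i\ne y_i^\circ$ has probability $\pi_i:=\mathrm{TV}(P,Q_{\mu_i})$. In particular $\tilde y\sim\Gamma_v(\cdot\mid\mathcal A)$, so $\tilde y\in\mathcal A$ almost surely.

*The budget.* Let $f_i=d\mu_i/d\gamma_v$ and $H_i=1-\gamma_v(\sqrt{f_i})$. Given the first $i-1$ steps, $f_i(\tilde y_i)^{-1/2}$ has mean $1-H_i\le e^{-H_i}$. Hence

$$
\mathbb E\prod_{i}f_i(\tilde y_i)^{-1/2}e^{H_i}\le1 .
$$

Also $\prod_if_i(\tilde y_i)=1/\Gamma_v(\mathcal A)\le e^u$. By Markov's inequality, $\sum_iH_i\le u$ with probability at least $1-e^{-u/2}$. On that event, Lemma 4 and the inequality $\mathrm{TV}(\mu_i,\gamma_v)\le\sqrt{2H_i}$ give

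$$
\sum_i\pi_i\le(1-\eta/3)\epsilon n+2\sqrt{2nu}\le(1-\eta/4)\epsilon n .
$$

By the Azuma–Hoeffding inequality, $\|\tilde y-y^\circ\|_0$ exceeds $\sum_i\pi_i+\eta\epsilon n/4$ with probability at most $e^{-\eta^2\epsilon^2n/8}$. Therefore

$$
\mathbb P(\|\tilde y-y^\circ\|_0>\epsilon n)\le2e^{-u/2}.\tag{6}
$$

*The residuals.* We represent the law of $(X,\tilde y)$ by conditioning an auxiliary law $\mathbb Q$. Under $\mathbb Q$, first draw $\tilde y\sim\Gamma_v$. Given $\tilde y$, draw the $z_i$ independently from $(1+g(z)\chi_{\mu_i}(\tilde y_i))\,\gamma_1(dz)$. Draw the $w_i$ independently as in Definition 2, and put $x_i=cz_i\mathbf e+w_i$.

Let $\mathcal D=\{\tilde y\in\mathcal A\}$, so that $\mathbb Q(\mathcal D)\ge e^{-u}$. The conditional law of $(z_j,w_j)_{j<i}$ given $\tilde y$ depends only on $(\tilde y_j)_{j<i}$. So, under $\mathbb Q(\cdot\mid\mathcal D)$ and given the first $i-1$ triples, $\tilde y_i$ has law $\mu_i$ and $(x_i,\tilde y_i)$ has law $Q_{\mu_i}$. Thus $(X,\tilde y)$ has the same law under $\mathbb Q(\cdot\mid\mathcal D)$ as in the adversary's construction.

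Fix $b$ with $\|b-b^*\|\le(1-\eta)\beta$, and put $t=c\langle\mathbf e,b\rangle$. Then $\tilde y-Xb=Y+W$, where

$$
Y_i=\tilde y_i-tz_i,\qquad W_i=-\langle w_i,b\rangle .
$$

Put $v_1=v+t^2$ and $v_2=v+\|b\|^2\in I$. Under $\mathbb Q$, Lemma 5 applies to $(z_i,\tilde y_i)$ given $(z_j,\tilde y_j)_{j<i}$. By averaging, its density bound also holds for $Y_i$ given only $(Y_j)_{j<i}$. The vector $W$ has law $\Gamma_{v_2-v_1}$ and is independent of $(Y,\mathbf 1_{\mathcal D})$. Moreover

$$
v_2-v_1\ge\kappa\|b\|^2\ge\kappa\eta^2\beta^2\ge\epsilon^2v_2 .
$$

Lemma 3 now gives

$$
\mathbb P(\tilde y-Xb\in\mathcal B)\le e^{-\epsilon^5n/10}.\tag{7}
$$

By (6), (7) and a union bound over $\mathcal K_0$, condition (4) fails with probability at most $e^{-\epsilon^5n/20}$. With (5), this yields $\mathbb P(\mathcal E_\eta)\ge1-e^{-\epsilon^6n}$. This bound also exceeds $\frac12e^{-u}$.

**Case 2: $v>1+4\beta^2$.** Let the noise be Gaussian, which is allowed in both theorems. The adversary couples each $\xi_i$ maximally with $\xi_i'\sim\gamma_{v-\beta^2}$, independently over $i$ and independently of $X$. It sets $\tilde y=Xb^*+\xi'$. Each label changes with probability $O(\beta^2)\le\epsilon/2$. By Hoeffding's inequality, the budget is exceeded with probability at most $e^{-\epsilon^2n/2}$.

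Now $\tilde y\sim\Gamma_v$, so $\mathcal D=\{\tilde y\in\mathcal A\}$ has probability at least $e^{-u}$. For $b\in\mathcal K_0$, Gaussian regression on $\tilde y$ gives

$$
\tilde y-Xb=Y+W,\qquad Y=\big(1-\langle b^*,b\rangle/v\big)\,\tilde y .
$$

Here $W$ is independent of $\tilde y$. Its coordinates are iid centered Gaussians of variance $\|b\|^2-\langle b^*,b\rangle^2/v\ge\|b\|^2/2\ge2\epsilon^2$. The coordinates of $Y+W$ have variance $v_2=v-\beta^2+\|b-b^*\|^2\in I$, and $Y$ has iid centered Gaussian coordinates. So Lemma 3 applies, and (5) gives

$$
\mathbb P(\mathcal E_\eta)\ge e^{-u}\big(1-e^{\epsilon^6n-\epsilon^5n/10}\big)-e^{-\epsilon^2n/2}-e^{-n/2}\ge\tfrac12e^{-u}.\qquad∎
$$

## 8 Proof of Theorem 3

By the chi-square tail bound, $\big|\|x_i\|^2/p-1\big|\le\epsilon^7$ for all $i$, except on an event of probability at most $2ne^{-\epsilon^{14}p/8}\le1/n$. Condition on norms with this property. The loss $\rho$ is then a fixed star-shaped loss.

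Put $\varsigma=\sqrt{1+2\epsilon^7}$ and $x_i'=x_i/\varsigma$. Apply the clean conditional law and the adversary of Case 1 to the features $x_i'$ and the parameter $\varsigma b^*$, which has norm $\beta$. The clean conditional law does not depend on $\rho$, and its mean is $\langle x_i,b^*\rangle$.

The $x_i'$ are conditionally independent and uniform on spheres, with squared radii $R_i^2\in[(1-3\epsilon^7)p,\ p-4]$. The projection of $x'_i$ onto any fixed plane has density

$$
\frac{p-2}{2\pi R_i^2}\Big(1-\frac{\|a\|^2}{R_i^2}\Big)_+^{(p-4)/2}\le e^{4\epsilon^7}\cdot\frac1{2\pi}e^{-\|a\|^2/2},\qquad a\in\mathbb R^2 .
$$

The laws of $y^\circ$ and $\tilde y$ depend on the features only through the numbers $\langle x_i',\mathbf e\rangle$. So each of the events

$$
\{\tilde y\notin\mathcal A\},\qquad\{\|\tilde y-y^\circ\|_0>\epsilon n\},\qquad\{\tilde y-Xb\in\mathcal B\}
$$

involves the features only through their projections onto a plane containing $\mathbf e$ and $b$. Its conditional probability is at most $e^{4\epsilon^7n}$ times its probability when the $x_i'$ are standard Gaussian.

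Choose the net $\mathcal K_0$ as before, now in the ball of radius $(1-\eta)\|b^*\|$ around $b^*$. Apply (6), and apply (7) to $\varsigma b$ for each $b\in\mathcal K_0$. Then (4) fails with conditional probability at most $e^{4\epsilon^7n-\epsilon^5n/20}$. Averaging over the norms and using (5) completes the proof. ∎

## 9 Proofs of Theorem 4 and Propositions 1 and 2

Let $\psi_K(a)=\max(-K,\min(a,K))$. Under (H), if $\|b\|\le1$, then $V=\xi+\langle x,b\rangle$ satisfies $\mathbb Ee^{V^2/16}\le2$. Integrating the tail with $K=6\sqrt\ell$ gives, for small $\epsilon$,

$$
\mathbb E(V-\psi_K(V))^2\le32e^{-K^2/16}\le\epsilon^2.\tag{8}
$$

### 9.1 Proof of Theorem 4

Both losses have the form $\sum_i\varphi(r_i)$, with $\varphi$ convex and $K$-Lipschitz. Put

$$
F(\Delta)=\frac1n\sum_i\varphi\big(y_i-\langle x_i,b^*+\Delta\rangle\big).
$$

Let $F^\circ$ be the same function with clean labels, and let $f=\mathbb EF^\circ$. Fix $t\in[r_n,1]$ and $\nu\in(0,\frac12]$.

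We use symmetrization and the contraction inequality for exponential moments [11, Theorem 4.12]. They reduce the two suprema below to the norm of a $\mathcal N(0,I_p/n)$ vector. So, with probability at least $1-\delta$,

$$
\sup_{\|\Delta\|\le t}\big|(F^\circ-f)(\Delta)-(F^\circ-f)(0)\big|\le CKt\,r_n,
$$

$$
\sup_{\|a\|=1}\frac1n\sum_i\big(|\langle x_i,a\rangle|-\sqrt{2\ell}\big)_+\le\epsilon+Cr_n .
$$

In the second bound we used that each summand has mean at most $2\phi(\sqrt{2\ell})\le\epsilon$. That bound implies, for every unit vector $a$ and every set $S$ with $|S|\le\epsilon n$,

$$
\frac1n\sum_{i\in S}|\langle x_i,a\rangle|\le\epsilon(\sqrt{2\ell}+1)+Cr_n .
$$

Consider the difference $F(ta)-F((1-\nu)ta)$. An outlier at index $i$ changes it by at most $2K\nu t|\langle x_i,a\rangle|/n$. Round-off changes it by at most $2Kh/\sqrt n\le2Kt\,r_n$. Put $D(t)=\inf_{\|a\|=1}\partial_tf(ta)$. By convexity of $f$,

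$$
F(ta)-F((1-\nu)ta)\ge\nu t\Big[D((1-\nu)t)-2K\epsilon(\sqrt{2\ell}+1)-C'Kr_n/\nu\Big].
$$

If the bracket is positive, convexity of $F$ places all its minimizers in the ball of radius $t$.

In (i), $K=1$ and $f(ta)=\sqrt{2/\pi}\sqrt{1+t^2}$, so $D(t)=\sqrt{2/\pi}\;t/\sqrt{1+t^2}$. Take $\nu=\eta/4$ and $t=(1+\eta)2\sqrt\pi\,\epsilon\sqrt\ell+C_\eta r_n$. The bracket is positive if $C_\eta$ is large and $c_\eta$ is small.

In (ii), $K=6\sqrt\ell$ and $\partial_tf(ta)=-\mathbb E[\psi_K(\xi-t\langle x,a\rangle)\langle x,a\rangle]$. By (8) and Cauchy–Schwarz, $D(t)\ge t-\epsilon$ for $t\le1$. Take $\nu=1/2$ and $t=C''(\epsilon\ell+\sqrt\ell\,r_n)$ with $C''$ large. ∎

### 9.2 Proof of Proposition 1

Let $\mathcal V$ be a $\frac12$-net of the unit sphere with $|\mathcal V|\le5^p$. Then $\|b\|\le2\max_{a\in\mathcal V}|\langle b,a\rangle|$ for all $b$.

Under (H), we have $\mathbb E[y^\circ\operatorname{sign}\langle x,a\rangle]=\sqrt{2/\pi}\,\langle b^*,a\rangle$. With $K=6\sqrt\ell$, put

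$$
\hat m(a)=\frac1n\sum_i\psi_K(y_i)\operatorname{sign}\langle x_i,a\rangle .
$$

Clipping causes a bias of at most $\epsilon$, by (8). The outliers change $\hat m(a)$ by at most $2K\epsilon$, and round-off changes it by at most $1/n$. The clean summands are subgaussian with an absolute constant. So their mean deviates by $O(r_n)$, uniformly over $\mathcal V$, with probability at least $1-\delta$. Any minimizer of $b\mapsto\max_{a\in\mathcal V}|\hat m(a)-\sqrt{2/\pi}\langle b,a\rangle|$ then has error $\lesssim\epsilon\sqrt\ell+r_n$.

Under (G), replace $\psi_K$ by the sign function. Put $J(b)=b/\sqrt{1+\|b\|^2}$. By Sheppard's formula, the clean summands have mean $\frac2\pi\arcsin\langle J(b^*),a\rangle$. The outliers contribute at most $2\epsilon$. Round-off can change the sign of another label only if $|y_i^\circ|\le n^{-1/2}$, and by Hoeffding's inequality these labels form a fraction $O(r_n)$ of the sample. Hence, with probability at least $1-\delta$,

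$$
\max_{a\in\mathcal V}\big|\sin(\pi\hat m(a)/2)-\langle J(b^*),a\rangle\big|\lesssim\epsilon+r_n .
$$

Minimize the left-hand side over the unit ball, with $b$ in place of $b^*$. The claim follows because $J$ has a Lipschitz inverse on the image of that ball. ∎

### 9.3 Proof of Proposition 2

Order the sample so that $|x_1|>\dots>|x_n|$, and let $o=\lfloor\epsilon n\rfloor$. The adversary sets $y_i=Mx_i$ for $i\le o$. Put $b_0=\tau_0\epsilon\ell$ and $a=(y-b_0x)/\sqrt n$.

Let $z$ attain the minimum in $\rho_\omega(a)$. Then $\nabla\rho_\omega(a)=a-z$ has norm at most $\tau\|\omega\|$. For $M$ large enough, depending on the sample, $z_1,\dots,z_o$ are therefore the largest coordinates of $z$ in absolute value. They are in strictly decreasing order and have the signs of $x_1,\dots,x_o$.

The minimization then splits near $z$. The first $o$ coordinates of $\nabla\rho_\omega(a)$ are $\tau\omega_i\operatorname{sign}(x_i)$. The others form $\nabla\rho_{\omega'}(a')$, where a prime denotes restriction to indices $i>o$.

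The map $\nabla\rho_{\omega'}$ is $1$-Lipschitz, vanishes at $0$, and commutes with sign changes of coordinates. So the derivative of the objective at $b_0$ is at most

$$
-\frac{\tau_0}n\sum_{i\le o}\omega_i|x_i|+b_0\frac{\|x\|^2}n+|Z|+\lambda_n,
\qquad Z:=\frac{\langle x',\nabla\rho_{\omega'}(\xi'/\sqrt n)\rangle}{\sqrt n}.
$$

Given $x$ and $(|\xi_i|)_i$, the variable $Z$ is a Rademacher sum. Its variance is at most $\|x\|_\infty^2\|\xi\|^2/n^2$, so $Z\to0$ in probability. Also $\omega_o\ge\sqrt\ell$, and $|x_o|$ converges in probability to the normal quantile $q_\epsilon=\Phi^{-1}(1-\epsilon/2)$.

The derivative is therefore at most $-\tau_0\epsilon\sqrt\ell\,(q_\epsilon-\sqrt\ell)+o_{\mathbb P}(1)$. Since $q_\epsilon\sim\sqrt{2\ell}$, this is negative with probability tending to one when $\epsilon$ is small. By convexity, every minimizer then exceeds $b_0$. ∎
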